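\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Approximation Exponent of Unconstrained $L_2$-$L_p$ Minimization\\ and the Hardness of Beating Maurey's Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well $\|Ax-b\|_2^2+\lambda\|x\|_p^p$, with $A\in\R^{m\times n}$ and fixed $0<p<1$, can be minimized in polynomial time. Chen, Ge, Wang and Ye proved that exact minimization is strongly NP-hard, and gave a threshold $\beta(k)$ above which $\lambda$ forces every minimizer to have fewer than $k$ nonzero entries. We show that the same threshold determines the approximability. For $\lambda\ge\beta(k)$, a greedy method achieves the ratio $4k^{1-p}$. The ratio $k^{1-p-\eps}$ is NP-hard to achieve, for every $\eps>0$, when $k=\lceil n^c\rceil$ with any fixed $0<c\le1$. In particular, unless P=NP, the ratio $O(n^{1-p})$ of the $L_1$ relaxation has the best possible exponent.

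The reduction also shows that Maurey's rate $K^{-1/2}$ for $K$-term approximation is computationally optimal. For columns of norm at most one, reaching error $K^{-1/2-\eps}$ with $K$ columns is NP-hard, even if $b=Ax^*$ for some $x^*$ in the unit $L_p$ ball with only $K^\eps$ nonzero entries.
\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{pp}
\mbox{Minimize}_x\quad f_p(x):=\|Ax-b\|_2^2+\lambda\|x\|_p^p,
\end{equation}
where $A=(a_1,\dots,a_n)\in\R^{m\times n}$, $0\ne b\in\R^m$, $\lambda>0$ and $0<p<1$. Its minimizers are the bridge estimators of statistics. Chen, Ge, Wang and Ye \cite{CGWY} showed that computing one is strongly NP-hard. They also showed that every minimizer has fewer than $k$ nonzero entries once $\lambda$ is at least
\begin{equation}\label{beta}
\beta(k)=k^{p/2-1}\Big(\frac{2\alpha}{p(1-p)}\Big)^{p/2}\|b\|^{2-p},\qquad \alpha=\max_i\|a_i\|^2 .
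\end{equation}
This leaves room for the hope that, with $\lambda$ chosen in this way, some efficiently computable point is nearly as good as a bridge estimator. At the least, one would like to do substantially better than a method that ignores $p$ and works with the $L_1$ norm.

There is much to be gained in principle. Suppose that $\|a_i\|\le1$ for all $i$ and that $b=Ax^*$. If $\|x^*\|_1\le1$, Maurey's argument \cite{Pisier} gives a combination of $K$ columns within distance $O(K^{-1/2})$ of $b$, and greedy algorithms find one \cite{Jones,Barron}. If $\|x^*\|_p\le1$, the best $K$-term error is $O(K^{1/2-1/p})$: keep the $K/2$ largest entries and apply Maurey's argument to the rest. The question is whether any polynomial part of this gain can be computed.

The earlier hardness results that we know of do not decide this. For concave penalties, \cite{CGWWYY,CYW} exclude certain additive errors. For $p=0$, factors $2^{\log^{1-\eps}n}$ are excluded under quasi-polynomial hardness assumptions, both for exact equations \cite{AK} and when a residual is allowed \cite{FKT}. An almost polynomial factor is known for the $L_2/L_1$ ratio on a real subspace \cite{Bh}, and the role of the condition number in sparse least squares is studied in \cite{LMW}. Polynomial factors have recently been obtained for lattice problems through moment constraints over finite fields; see \cite{HS} and the references there. Problem (\ref{pp}) calls for a different argument. Its variables are real numbers of any sign and size, and its equations hold only approximately.

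We answer both questions in the negative, with exact exponents.
\begin{itemize}
\item If $\lambda\ge\beta(k)$, then $L_1$ methods approximate (\ref{pp}) within $4\min\{k,m,n\}^{1-p}$ (Theorem \ref{alg}). The ratio $k^{1-p-\eps}$ is NP-hard for $k=\lceil n^c\rceil$ and every fixed $0<c\le 1$ (Theorem \ref{hard}).
\item The ratio $n^{1-p-\eps}$ is also NP-hard for the $L_q$-$L_p$ problem of \cite{CGWY}, for its smoothed version, and for the equality-constrained problem of \cite{GJY} (Theorem \ref{variants}).
\item The exponent in Maurey's rate is NP-hard to improve, in every $L_q$ norm with $1<q<\infty$, even for targets with an exact $K^\eps$-term representation (Theorem \ref{maurey}).
\item Among polynomial-time estimators whose output satisfies $\|\hat x\|_p^p\le m^{(1-p)/2}$, the slow prediction rate $m^{-1/2}$ over the unit $L_p$ ball has the best possible exponent for worst-case designs, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem \ref{stat}).
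\end{itemize}

All the lower bounds come from one linear system (Theorem \ref{core}). Its unknowns are signed tables indexed by linear hashes of a Boolean assignment. A random hash nearly preserves a concave norm of a sparse table. We use this to show that adding a clause to a hash barely increases that norm. Strict concavity then forces the hash value to determine the variables of the clause.

Several ingredients are borrowed. Signed superpositions of assignments, and their recursive encoding, come from Dinur, Kindler, Raz and Safra \cite{DKRS}. The hashes are the expanders of Guruswami, Umans and Vadhan \cite{GUV}, in the linear form noted by Cheraghchi \cite{Ch}. Their norm preservation follows Berinde et al.\ \cite{BGIKS}. Our folding step is modeled on the sum-check protocol \cite{LFKN}, and our pruning step on iterative sparse recovery.

Section 2 gives the algorithm. Section 3 proves the hardness of (\ref{pp}) and its variants. Section 4 treats approximation rates and estimation.

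Throughout, $\|\cdot\|$ is the Euclidean norm, and a vector or function is \emph{$J$-sparse} if it has at most $J$ nonzero entries. Input data and fixed parameters are rational, and logarithms are binary.

\section{Choosing the parameter $\lambda$ for approximability}

Let $f^*$ be the optimal value of (\ref{pp}). The following bound uses standard tools and identifies the ratio to be matched.

\begin{theorem}\label{alg}
Fix $0<p<1$. A polynomial-time algorithm finds $x$ such that
$f_p(x)\le4\min\{k,m,n\}^{1-p}f^*$ for every positive integer $k$ with $\lambda\ge\beta(k)$.
\end{theorem}

\begin{proof}
We list candidates, including $x=0$, and select the best up to a factor $1.1$. Let $x^*$ be a minimizer, which we may assume is nonzero. Put $R_*=\|x^*\|_p\ge\|x^*\|_1$. From $f_p(x^*)\le f_p(0)$ we get
\[
\lambda R_*^p\le\|b\|^2,\qquad \lambda R_*^p\le2b^TAx^*\le2\sqrt\alpha\,\|b\|R_* .
\]
So a geometric grid of polynomial size contains some $R\in[R_*,1.1R_*]$. We try every grid value. By H\"older's inequality, a $j$-sparse $x$ with $\|x\|_1\le R$ has $\|x\|_p^p\le1.1j^{1-p}R_*^p$.

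First, let $\hat x$ minimize $\|Ax-b\|^2$ subject to $\|x\|_1\le R$. Take a basic optimal solution of $\min\{\|x\|_1:Ax=A\hat x\}$. It is $\min\{m,n\}$-sparse, so it has ratio at most $1.1\min\{m,n\}^{1-p}$. We may therefore assume that $k\le n$.

Second, list $n$ Frank--Wolfe iterates on the same ball. That is, $x^0=0$ and $x^{j+1}=(1-\gamma_j)x^j+\gamma_jv^j$, where $\gamma_j=2/(j+2)$ and $v^j\in\{\pm Re_i\}$ minimizes the linearized loss. The excess loss $E_j=\|Ax^j-b\|^2-\|Ax^*-b\|^2$ satisfies $E_{j+1}\le(1-\gamma_j)E_j+4\gamma_j^2\alpha R^2$. By induction, $E_j\le16\alpha R^2/(j+2)$ for $j\ge1$.

If $f^*\ge k^{p-1}\|b\|^2$, then $x=0$ has ratio at most $k^{1-p}$. Otherwise $\beta(k)R_*^p\le k^{p-1}\|b\|^2$. Since $2/(p(1-p))\ge8$, this gives $8\alpha R_*^2\le k\|b\|^2$. Hence
\[
\lambda R_*^p\ge k^{p/2-1}(8\alpha R_*^2)^{p/2}\|b\|^{2-p}\ge8\alpha R_*^2k^{p-2}.
\]
The iterate $x^k$ is $k$-sparse, and so
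\[
f_p(x^k)\le\|Ax^*-b\|^2+(2.42+1.1)k^{1-p}\lambda R_*^p\le3.52\,k^{1-p}f^*.\qedhere
\]
\end{proof}

\section{The $L_2$-$L_p$ problem is NP-hard to approximate within $k^{1-p-\eps}$}

\begin{theorem}\label{hard}
Fix $0<p<1$, $\lambda>0$, $0<c\le1$ and $0<\eps<1-p$, and let $k=\lceil n^c\rceil$. It is NP-hard to approximate the optimal value of (\ref{pp}) within the factor $k^{1-p-\eps}$. This holds even if $\lambda\ge\beta(k)$, $m=n$, and the entries of $A$ and $b$ are integers bounded by a polynomial in $n$.
\end{theorem}

By the PCP theorem \cite{AS,ALMSS}, there is an $\eps_0>0$ for which it is NP-hard to distinguish satisfiable 3CNF formulas from \emph{far} ones. Here a formula is far if every assignment violates at least an $\eps_0$ fraction of its clauses. Most of this section proves the following statement.

\begin{theorem}\label{core}
Fix $0<\eps<1/10$. A deterministic polynomial-time algorithm maps a 3CNF formula to an integer $K$ and a matrix $C$ with entries in $\{0,\pm1\}$. The matrix has at most $K^{1+\eps}$ rows, at most $K^{1+\eps}$ columns, and at most $K^\eps$ nonzero entries in each column. Moreover:
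\begin{description}
\item{(1)} If the formula is satisfiable, then $Cx=0$ for a $K^\eps$-sparse $0/1$ vector $x$ with $x_1=1$.
\item{(2)} If the formula is far, then $\|Cx\|_1\ge K^{-\eps}|x_1|$ for every $K$-sparse real vector $x$.
\end{description}
The integer $K$ is a power of $4$, and it tends to infinity with the size of the formula.
\end{theorem}

We prepare the proof with four lemmas. Fix $0<r<1$, and let $L$ be a large integer. Until the end of the proof of Theorem \ref{core}, constants in $O(\cdot)$ depend only on $r$ and $\eps_0$, and $o(\cdot)$ refers to $L\to\infty$.

\medskip\noindent{\bf Tables.}
For a real function $U$ on a finite set, put
\[
\Phi(U)=\sum_y|U(y)|^r .
\]
The \emph{$U$-mass} of a subset is the same sum restricted to that subset. For a map $\pi$, define $(\pi_*U)(y')=\sum_{\pi(y)=y'}U(y)$. The functional $\Phi$ obeys the triangle inequality, and $\Phi(\pi_*U)\le\Phi(U)$. If $\pi=\pi'$ outside a set of $U$-mass $e$, then $\Phi(\pi_*U-\pi'_*U)\le2e$.

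A \emph{view} of \emph{width} $w$ on an $\F_2$-space $V$ is a linear map $g:V\to\F_2^w$. We write $g\preceq G$ if $g=\pi\circ G$ for some linear $\pi$. A \emph{table system} $T$ on a family of views assigns to each view $g$ a real function $T_g$ on its codomain, supported on its range. It is \emph{$J$-sparse} if every $T_g$ is. For $\rho>0$, it is \emph{$\rho$-consistent} if
\[
\Phi(T_g-\pi_*T_G)\le\rho\qquad\mbox{whenever $g=\pi\circ G$ and both views are in the family.}
\]
The function $\pi_*T_G$ does not depend on the choice of $\pi$. For any real function $\nu$ on $V$, subtracting $g_*\nu$ from every $T_g$ preserves $\rho$-consistency.

For a $\rho$-consistent system and $g\preceq G$, we have
\begin{equation}\label{mono}
\Phi(T_g)\le\Phi(T_G)+\rho,\qquad\mbox{so that}\qquad
\Delta(G,g):=\Phi(T_G)-\Phi(T_g)+2\rho\ge\rho .
\end{equation}
Let $\Gamma_\chi U$ be the push-forward of $U$ under $y\mapsto(y,\chi(y))$. If the family contains $g$ and the concatenated view $(g,u)$, define the \emph{label} $\chi_{g,u}$ to be a function $\chi$ that minimizes $\Phi(T_{(g,u)}-\Gamma_\chi T_g)$. It is the best prediction of $u$ from $g$.

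\begin{lemma}\label{labels}
Let $T$ be $\rho$-consistent on a family that contains the views involved.
\begin{description}
\item{(1)} If $\Phi(T_{(g,u)}-\Gamma_\chi T_g)\le e$, then $\chi=\chi_{g,u}$ outside a set of $T_g$-mass at most $e$.
\item{(2)} $\Phi(T_{(g,u)}-\Gamma_{\chi_{g,u}}T_g)=O(\Delta((g,u),g))$.
\item{(3)} If $\psi$ is linear, then $\chi_{g,\psi\circ u}=\psi\circ\chi_{g,u}$ outside a set of $T_g$-mass $O(\Delta((g,u),g))$.
\item{(4)} If $g=\pi\circ G$, then $\chi_{G,u}=\chi_{g,u}\circ\pi$ outside a set of $T_G$-mass $O(\Delta(G,g)+\Delta((G,u),G))$.
\end{description}
\end{lemma}

\begin{proof}
(1) The quantity $\Phi(\Gamma_\chi T_g-\Gamma_{\chi_{g,u}}T_g)$ is at most $2e$. It equals twice the mass of the set where the two functions differ.

(2) We first consider any pair $g=\pi\circ G$. Let $t_1\ge t_2\ge\cdots$ be the nonzero absolute values of $T_G$ on a fiber of $\pi$, and let $\sigma$ be their sum. Since $t_i\le\sigma/2$ for $i\ge2$,
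\[
\sum_it_i^r-\sigma^r=\sum_it_i^r\big(1-(t_i/\sigma)^{1-r}\big)\ge(1-2^{r-1})\sum_{i\ge2}t_i^r .
\]
Let $T^\circ$ keep one largest entry of $T_G$ in each fiber. Summing over the fibers gives
\begin{equation}\label{inj}
\Phi(T_G-T^\circ)+\Phi(T_g-\pi_*T^\circ)=O(\Delta(G,g)),
\end{equation}
and $\pi$ is injective on the support of $T^\circ$. If $G=(g,u)$ and $\pi$ is the projection, then $T^\circ=\Gamma_\chi\pi_*T^\circ$ for some $\chi$. This proves (2).

(3) Push the estimate in (2) forward by $\mathrm{id}\times\psi$, use consistency, and apply (1).

(4) Let $e=\Delta(G,g)+\Delta((G,u),G)$, and write $\approx$ for $\Phi$-distance $O(e)$. With $T^\circ$ as in (\ref{inj}), choose $\chi$ so that $\chi\circ\pi=\chi_{G,u}$ on the support of $T^\circ$. Then
\[
T_{(g,u)}\approx(\pi\times\mathrm{id})_*T_{(G,u)}
\approx(\pi\times\mathrm{id})_*\Gamma_{\chi_{G,u}}T^\circ
=\Gamma_\chi\pi_*T^\circ\approx\Gamma_\chi T_g .
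\]
By (1), the set where $\chi\ne\chi_{g,u}$ has $T_g$-mass $O(e)$. By (\ref{inj}) and injectivity, its preimage has $T^\circ$-mass $O(e)$. The complement of the support of $T^\circ$ has $T_G$-mass $O(e)$, and (4) follows.
\end{proof}

\noindent{\bf Hashing.}
A family of maps $h_s$, with a uniformly random seed $s$, is \emph{$\delta$-lossless} if $\E_s|h_s(Z)|\ge(1-\delta)|Z|$ for every set $Z$ of size at most $2^L$. For $0<\tau\le\infty$, put $\Phi_\tau(U)=\sum_y\min\{|U(y)|,\tau\}^r$. This functional also obeys the triangle inequality.

\begin{lemma}\label{hash}
Let $(h_s)$ be $\delta$-lossless.
\begin{description}
\item{(1)} If $U$ is $2^L$-sparse, then $\E_s\Phi_\tau(h_{s*}U)\ge(1-2\delta)\Phi_\tau(U)$.
\item{(2)} Applying $h_s$, with one common seed, to each column of a $t$-column matrix is $t\delta$-lossless.
\end{description}
\end{lemma}

\begin{proof}
Order at most $2^L$ points by decreasing nonnegative weight. Call a point \emph{late} if it has the same hash as an earlier point. Among the first $j$ points, the expected number of late ones is at most $\delta j$. By summation by parts, the expected weight of the late points is at most a $\delta$ fraction of the total.

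For (1), use the weights $\min\{|U(y)|,\tau\}^r$. The points that are not late have distinct images. Hence $\Phi_\tau(h_{s*}U)$ is at least their weight minus the weight of the late points.

For (2), let $Z$ be a set of at most $2^L$ matrices. For each $j$, group the matrices by their first $j-1$ columns. Within a group, weight each $j$-th column by the number of matrices that have it, and mark the matrices whose $j$-th column is late. In expectation, at most $t\delta|Z|$ matrices are marked. Two unmarked matrices have different hashes in the first column where they differ.
\end{proof}

Thus, if $T$ is $2^L$-sparse and $\rho$-consistent, and its family contains $G$ and all the views $h_s\circ G$ for a $\delta$-lossless linear family $(h_s)$, then
\begin{equation}\label{step}
(1-2\delta)\Phi(T_G)\le\E_s\Phi(T_{h_s\circ G})+\rho .
\end{equation}

We use the following result \cite[Theorem 3.3]{GUV}. Let $P$ be an irreducible polynomial of degree $W$ over $\F_Q$, and let $\kappa,t$ be positive integers. For a polynomial $f$ of degree less than $W$ and a seed $s\in\F_Q$, put
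\[
h_s(f)=\big((f^{\kappa^i}\bmod P)(s)\big)_{i=0}^{t-1}.
\]
Then $\sum_s|h_s(Z)|\ge(Q-(W-1)(\kappa-1)t)|Z|$ whenever $|Z|\le\kappa^t$.

If $Q$ and $\kappa$ are powers of two, these maps are $\F_2$-linear. The polynomial $P$ can then be found deterministically in time polynomial in $W$ and $\log Q$ \cite{Shoup}. We encode bit strings of length at most $W$ as coefficient lists, padded with zeros. From now on,
\[
W=L^{11},\qquad\delta=L^{-15},
\]
and $Q$ is the least power of two with $Q\ge W\kappa t/\delta$. This gives two $\delta$-lossless linear families.
\begin{itemize}
\item With $t=\lceil\sqrt L\rceil$ and $\kappa=2^t$, we get a family $h_s$ with $2^{O(\sqrt L)}$ seeds and $\ell=L+o(L)$ output bits.
\item With $t=L$ and $\kappa=2$, we get a family $\tilde h_s$ with at most $L^{28}$ seeds. We pad its output to $\mu=L^2$ bits.
\end{itemize}
Call a view \emph{narrow} if its width is at most $\ell+3$.

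\medskip\noindent{\bf Encoding the formula.}
Let the formula have variables $\xi\in\F_2^N$ and at most $N$ clauses, where $N\le2^L$. For a clause $\omega$, let $\xi_\omega$ be the view that lists its variables. Let $\mathbf 0$ be the view of width zero, whose table is a single number.

\begin{lemma}\label{outer}
One can construct a family $\mathcal G_0$ of at most $N^{43}2^{o(L)}$ views on $\F_2^N$, of width at most $L^{10}$. It contains $\mathbf 0$, certain views $F_s$ of width $\ell$, and all the views $(F_s,\xi_\omega)$. It has the following property.

Suppose that the formula is far, and that $T$ is $2^L$-sparse and $\rho$-consistent on $\mathcal G_0$. Suppose also that in each table $T_{(F_s,\xi_\omega)}$, the entries that violate $\omega$ have mass at most $\rho$. Then $\Phi(T_{\mathbf 0})=O(L\rho)$.
\end{lemma}

\begin{proof}
Let $D$ be the least positive integer with $\mu^{D+1}\ge N$. Then $D\le L$ and $\mu^D\le\mu N$. Pad $\xi$ with zeros to a string $\xi^{(0)}$ of length $\mu^{D+1}$. For $j=1,\dots,D$, arrange $\xi^{(j-1)}$ as a matrix $X_j$ with $\mu^2$ rows, and put $\xi^{(j)}=\tilde h_{s_j}X_j$. Each round divides the length by $\mu$. Define
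\[
F_s=h_{s_{D+1}}\circ\xi^{(D)},\qquad s=(s_1,\dots,s_{D+1}).
\]

We now connect an arbitrary view $g_0$ of width at most $\mu$ to a random $F_s$. Suppose that $g_{j-1}$ is a linear function of $X_j$ with at most $\mu$ output bits. Each output bit has the form $\sum_{i=1}^{\mu^2}(X_jv_i)_i$ for some vectors $v_i$. Collect all these vectors as the columns of a matrix $P_j$. It has at most $\mu^3$ columns, and $g_{j-1}\preceq X_jP_j$. With a fresh seed $t_j$, form the three views
\begin{equation}\label{fold}
X_jP_j,\qquad \tilde h_{s_j}X_jP_j,\qquad g_j=\tilde h_{t_j}(\tilde h_{s_j}X_jP_j).
\end{equation}
The last hash reads its argument as one string. The view $g_j$ is a linear function of $\xi^{(j)}$, so the process continues, and it ends with $g_D\preceq\xi^{(D)}$. Note that $X_jP_j$ depends only on $g_0$ and on the seeds of earlier rounds.

Let $\mathcal G_0$ consist of $\mathbf 0$, all the views $\xi^{(D)}$, $F_s$, $(F_s,\xi_i)$ and $(F_s,\xi_\omega)$, and all the views (\ref{fold}) that arise from some $g_0=(F_{s'},\xi_\omega)$. The widths are at most $\mu^5=L^{10}$. A $D$-tuple of seeds of $\tilde h$ takes at most $(\mu N)^{14}$ values. Each view is specified by at most three such tuples, a clause or variable, and $2^{o(L)}$ further choices. This gives the size bound.

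Put $\Psi=\E_s\Phi(T_{F_s})$. Apply (\ref{mono}) and (\ref{step}) along the process, using Lemma \ref{hash}(2) for the middle view of (\ref{fold}). Since $D\mu^3\delta\le L^{-8}$, we obtain
\[
\Phi(T_{(F_{s'},\xi_\omega)})\le(1+O(L^{-8}))\Psi+O(L\rho)\qquad\mbox{for all }s',\omega .
\]
Averaging over $s'$ gives, for every clause $\omega$,
\begin{equation}\label{gap}
\E_s\Delta((F_s,\xi_\omega),F_s)=O(L^{-8}\Psi+L\rho).
\end{equation}

Fix $s$. To each $y\in\F_2^\ell$ associate the assignment $(\chi_{F_s,\xi_i}(y))_{i\le N}$. Let $e=\Delta((F_s,\xi_\omega),F_s)$. By Lemma \ref{labels}(3), this assignment agrees with $\chi_{F_s,\xi_\omega}(y)$ on the variables of $\omega$, outside a set of $T_{F_s}$-mass $O(e)$. By Lemma \ref{labels}(2) and the hypothesis on violating entries, $\chi_{F_s,\xi_\omega}(y)$ satisfies $\omega$ outside a set of mass $O(e)$.

Every assignment violates an $\eps_0$ fraction of the clauses. Averaging over $\omega$ and $s$ and using (\ref{gap}), we find $\eps_0\Psi=O(L^{-8}\Psi+L\rho)$. Hence $\Psi=O(L\rho)$. Finally, $\Phi(T_{\mathbf 0})\le\Psi+\rho$.
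\end{proof}

\noindent{\bf Reducing the width.}
The tables of $\mathcal G_0$ are too large to write down. The next lemma represents one large table by smaller ones. Its error bound does not depend on the magnitude of the entries.

\begin{lemma}\label{inner}
Let $B=\lceil L^{1/3}\rceil$ and $1\le w\le L^{10}$. Let $V$ be a subspace of $\F_2^w$, and let $\mathcal N$ be a set of narrow views on $V$. One can construct a family $\mathcal H\supseteq\mathcal N$ of at most $(|\mathcal N|+1)2^{o(L)}$ views on $V$, of width at most $\ell+3+w/B$, with the following property.

If $T$ is $J$-sparse and $\rho$-consistent on $\mathcal H$, and $6J\le2^L$, then some $2J$-sparse function $\nu$ on $V$ satisfies
\[
\Phi(T_g-g_*\nu)=O(L^{13}\rho)\qquad\mbox{for all }g\in\mathcal N .
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Choose coordinates on $V$ and split them into blocks $Y=(Y_1,\dots,Y_B)$ of at most $\lceil w/B\rceil$ bits each. Let $Y^{[j]}$ be $Y$ with block $j$ set to zero. For a view $g$ and seeds $z_0,\dots,z_B$, define
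\[
g_0=h_{z_0}\circ g,\qquad G_j(Y)=(g_{j-1}(Y^{[j]}),Y_j),\qquad g_j=h_{z_j}\circ G_j .
\]
By linearity, these views form a \emph{chain}
\[
g\succeq g_0\preceq G_1\succeq g_1\preceq\cdots\preceq G_B\succeq g_B .
\]
By induction on $j$, the restriction of $g_j$ to vectors supported on the first $j$ blocks depends only on $z_1,\dots,z_j$. Hence the last view $g_B$ does not depend on $g$ or $z_0$. Call it $H_z$, where $z=(z_1,\dots,z_B)$.

Each output bit of $H_z$ is a sum of coordinates of $Y$. Let $\mathcal U_z$ consist of all coordinates and all initial partial sums of these sums, including the empty and the full ones. Declare the following views to be \emph{roots}:
\begin{itemize}
\item the members of $\mathcal N$, the restrictions of the maps $h_s$ to $V$, and all $H_z$;
\item all $(G,u)$, where $G$ lies on a chain starting at some $H_z$ and $u$ is a coordinate;
\item all $(H_z,u)$ and $(H_z,u,u')$ with $u,u'\in\mathcal U_z$.
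\end{itemize}
Let $\mathcal H$ be the union of all chains that start at roots. The widths are as claimed. A tuple of $O(B)$ seeds takes $2^{O(L^{5/6})}$ values, which gives the size bound.

\smallskip
\emph{Step 1: comparing the tables.} In Steps 1 and 2, let $T$ be any $2^L$-sparse, $\rho$-consistent system on $\mathcal H$. Put
\[
\Psi=\E_z\Phi(T_{H_z}),\qquad\eta=\delta\Psi+\rho .
\]
Let $c_i$ be the expected value of $\Phi$ at position $i$ of a random chain from a root $g$. By (\ref{mono}) and (\ref{step}), $(1-2\delta)c_i\le c_{i+1}+\rho$. The last $c_i$ equals $\Psi$. Hence $c_i\le\Psi+O(B\eta)$ and $c_{i+1}\ge c_i-O(\eta)$ for all $i$. In particular,
\begin{equation}\label{univ}
\Phi(T_g)\le\Psi+O(B\eta)\le2\Psi+O(B\rho)\qquad\mbox{for every root }g.
\end{equation}

Now start the chain at a random $H_z$. It ends at an independent $H_{z'}$. The first expected value is now $\Psi$ as well, so every position has expected value $\Psi\pm O(B\eta)$. Together with (\ref{univ}), this gives
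\begin{equation}\label{small}
\E\,\Delta(G,g)=O(B\eta),\qquad\E\,\Delta((G,u),G)=O(B\eta)
\end{equation}
for the views $g\preceq G$ at any two adjacent positions and every coordinate $u$. Likewise, $\E_z\Delta((H_z,u,u'),H_z)=O(B\eta)$ for any choice of $u,u'\in\mathcal U_z$, which may depend on $z$.

\smallskip
\emph{Step 2: approximate decoding.} For a view $G$ on a chain starting at some $H_z$, let $\Lambda_G(y)\in V$ be the vector with coordinates $\chi_{G,u}(y)$. Put $\nu_G=\Lambda_{G*}T_G$.

Let $g=\pi\circ G$ be adjacent views on the random chain. By Lemma \ref{labels}(4) and (\ref{small}), $\Lambda_G=\Lambda_g\circ\pi$ outside a set of expected $T_G$-mass $O(wB\eta)$. Thus $\E\,\Phi(\nu_G-\nu_g)=O(wB\eta)$. Summing along the chain,
\begin{equation}\label{same}
\E_{z,z'}\Phi(\nu_{H_z}-\nu_{H_{z'}})=O(wB^2\eta).
\end{equation}

Next write $H=H_z$. If $u$, $u'$ and $u+u'$ lie in $\mathcal U_z$, three applications of Lemma \ref{labels}(3) give
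\[
\chi_{H,u+u'}=\chi_{H,u}+\chi_{H,u'}
\]
outside a set of $T_H$-mass $O(\Delta((H,u,u'),H))$. If $u$ is the $i$-th output bit of $H$, then $(H,u)\preceq H$. So by Lemma \ref{labels}(1), $\chi_{H,u}(y)=y_i$ outside a set of mass at most $\rho$. In the same way, the label of the zero form is zero outside a set of mass at most $\rho$.

Following the partial sums of all $\ell$ output bits, we conclude that $H(\Lambda_H(y))=y$ outside a set of expected mass $O(\ell wB\eta)$. Therefore
\begin{equation}\label{right}
\E_z\Phi(T_{H_z}-H_{z*}\nu_{H_z})=O(\ell wB\eta).
\end{equation}
Both (\ref{same}) and (\ref{right}) are $O(L^{12}\eta)$. So for some $z$, the function $\nu=\nu_{H_z}$ satisfies
\begin{equation}\label{approx}
\E_{z'}\Phi(T_{H_{z'}}-H_{z'*}\nu)\le L^{13}(\delta\Psi+\rho).
\end{equation}
This function has no more nonzero entries than $T_{H_z}$.

\smallskip
\emph{Step 3: removing the term $\delta\Psi$.} Let $T$ now be as in the statement. For a function $\nu$ on $V$, put
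\[
\mathcal E(\nu)=\E_z\Phi(T_{H_z}-H_{z*}\nu).
\]
Let $\nu$ be any $2J$-sparse function. The system $(T_g-g_*\nu)_g$ is $3J$-sparse and $\rho$-consistent. Apply (\ref{approx}) to it and add the result to $\nu$. We get a $5J$-sparse function $\nu'$ with
\[
\mathcal E(\nu')\le L^{-2}\mathcal E(\nu)+L^{13}\rho .
\]

Let $\nu''$ keep the $2J$ entries of $\nu'$ of largest absolute value. If $\nu''\ne\nu'$, let $\tau>0$ be the smallest absolute value kept. Apply Lemma \ref{hash}(1) to $\nu'$. Then apply (\ref{univ}) to the $6J$-sparse system $(T_g-g_*\nu')_g$ at the roots $h_s$. Since $T_{h_s}$ is $J$-sparse, this yields
\[
(1-2\delta)\big(2J\tau^r+\Phi(\nu'-\nu'')\big)
\le\E_s\Phi_\tau(h_{s*}\nu')
\le J\tau^r+2\mathcal E(\nu')+O(B\rho).
\]
In all cases, then, $\Phi(\nu'-\nu'')\le4\mathcal E(\nu')+O(B\rho)$. It follows that
\[
\mathcal E(\nu'')\le5L^{-2}\mathcal E(\nu)+O(L^{13}\rho).
\]
Since $\nu''$ is again $2J$-sparse, the infimum of $\mathcal E$ over $2J$-sparse functions is $O(L^{13}\rho)$. Choose $\nu$ within $\rho$ of this infimum, and apply (\ref{univ}) to $(T_g-g_*\nu)_g$.
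\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{core}]
Choose $r$ with $(1-r)/r=\eps/4$. Start from the family $\mathcal G_0$ of Lemma \ref{outer}, and put $w_0=L^{10}$.

Given $\mathcal G_j$ of width at most $w_j$, construct $\mathcal G_{j+1}$ as follows. For each $G\in\mathcal G_j$, apply Lemma \ref{inner} to the range of $G$. Let $\mathcal N$ consist of all $h_s\circ g$ with $g\in\mathcal G_j$ and $g\preceq G$, together with $G$ itself if $G$ is narrow. These are all regarded as views on the range of $G$. Compose the resulting views with $G$, and take the union over $G$. Then
\[
|\mathcal G_{j+1}|\le|\mathcal G_j|^22^{o(L)},\qquad w_{j+1}=\ell+3+w_j/B,
\]
and $\mathcal G_{j+1}$ contains every narrow member of $\mathcal G_j$.

Let $T$ be $J$-sparse and $\rho$-consistent on $\mathcal G_{j+1}$, with $6J\le2^L$. Lemma \ref{inner} supplies a $2J$-sparse table $T'_G$ for each $G\in\mathcal G_j$. If $g=\pi\circ G$ in $\mathcal G_j$, then both $h_{s*}T'_g$ and $h_{s*}\pi_*T'_G$ are within $O(L^{13}\rho)$ of $T_{h_s\circ g}$, for every $s$. Apply Lemma \ref{hash}(1) to the $4J$-sparse function $T'_g-\pi_*T'_G$. It follows that
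\begin{equation}\label{lift}
T'\mbox{ is $2J$-sparse and $L^{14}\rho$-consistent on $\mathcal G_j$.}
\end{equation}
Also, $\Phi(T'_G-T_G)\le L^{14}\rho$ for every narrow $G\in\mathcal G_j$.

Stop at $\mathcal G_{30}$. Since $B^{30}\ge L^{10}$, its width is $L+o(L)$. Its size is at most $M=N^{c_0}2^{o(L)}$, where $c_0$ is an absolute constant and $M\ge N$. Let $L=2\lceil c_1\log N\rceil$ and $K=2^{L-40}$. Choose the constant $c_1$ so large that $3M\le K^{\eps/3}$ for large $N$. We may assume that $N$ is large by adding unused variables.

The unknown $x$ lists the entries $T_g(y)$, for $g\in\mathcal G_{30}$ and $y$ in the range of $g$. Its first coordinate is $x_1=T_{\mathbf 0}$. The vector $Cx$ lists
\begin{itemize}
\item all entries of $T_g-\pi_*T_G$, for distinct views $g=\pi\circ G$ in $\mathcal G_{30}$;
\item for each clause $\omega$ and each view $(F_s,\xi_\omega)$, the entries of its table that violate $\omega$.
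\end{itemize}
Each column has at most $2M+N\le K^\eps$ nonzero entries. Both dimensions are at most $2M^22^{L+o(L)}\le K^{1+\eps}$. All the constructions consist of enumerating seeds and doing linear algebra over $\F_2$. They take time $2^{O(L)}$, which is polynomial in $N$.

If $\xi$ satisfies the formula, let each $T_g$ be the indicator of $g(\xi)$. This proves (1).

Suppose that the formula is far and that $x$ is $K$-sparse. Take any $\rho>\|Cx\|_r^r$. The tables in $x$ are $\rho$-consistent, and the violating entries of each clause table have mass at most $\rho$. Apply (\ref{lift}) thirty times, which is allowed because $6\cdot2^{30}K\le2^L$. We obtain a $2^L$-sparse, $L^{420}\rho$-consistent system on $\mathcal G_0$. Its narrow tables are within $2L^{420}\rho$ of those in $x$. Lemma \ref{outer} now gives $|x_1|^r=O(L^{421}\rho)$.

Let $\rho$ decrease to $\|Cx\|_r^r$. The vector $Cx$ is $K^2$-sparse, so H\"older's inequality gives
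\[
|x_1|\le L^{O(1)}\|Cx\|_r\le L^{O(1)}K^{2(1-r)/r}\|Cx\|_1\le K^\eps\|Cx\|_1 .\qedhere
\]
\end{proof}

To return to problem (\ref{pp}), we pass from sparse vectors to vectors with a small $L_p$ penalty.

\begin{lemma}\label{compress}
Let $C$ come from a far formula in Theorem \ref{core}, with $K$ large. If $|x_1|\ge1/2$ and $\|x\|_p^p\le K^{1-p-4\eps}$, then $\|Cx\|^2\ge K^{-1-4\eps}$.
\end{lemma}

\begin{proof}
Let $x'$ keep the $K$ entries of $x$ of largest absolute value. Every other entry is at most $K^{-1/p}\|x\|_p$ in absolute value, so
\[
\|x-x'\|_1\le K^{1-1/p}\|x\|_p\le K^{-4\eps}.
\]
In particular $x'_1=x_1$. The vector $Cx'$ has at most $K^{1+\eps}$ nonzero entries. Summing over these entries only,
\[
\tfrac12K^{-\eps}\le\|Cx'\|_1\le K^{(1+\eps)/2}\|Cx\|+K^\eps\|x-x'\|_1 .
\]
Hence $\|Cx\|\ge\frac14K^{-1/2-3\eps/2}$, which suffices for large $K$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{hard}]
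Apply Theorem \ref{core} with a small parameter $\eps'$. Choose a positive integer $t$ with $K^{p-1}\le\lambda/t^2\le2K^{p-1}$, and put
\[
A=t\begin{pmatrix}\sqrt K\,C\\ e_1^T\end{pmatrix},\qquad b=t\begin{pmatrix}0\\1\end{pmatrix}.
\]
Then
\[
t^{-2}f_p(x)=K\|Cx\|^2+(x_1-1)^2+\lambda t^{-2}\|x\|_p^p .
\]
Add zero rows and columns so that $m=n=\lceil K^{(1+2\eps')/c}\rceil$. Then $K^{1+2\eps'}\le k\le2K^{1+2\eps'}$. Since $\alpha\le2t^2K^{1+\eps'}$ and $\|b\|=t$,
\[
t^{-2}\beta(k)=O\big(K^{p-1-(2-3p/2)\eps'}\big).
\]
Thus $\lambda\ge\beta(k)$ for large $K$.

If the formula is satisfiable, then $t^{-2}f^*\le2K^{p-1+\eps'}$. If it is far, Lemma \ref{compress} shows that, for every $x$, one of the three terms of $t^{-2}f_p(x)$ is at least $K^{-4\eps'}$. The ratio between the two cases is at least $\frac12K^{1-p-5\eps'}$. This exceeds $k^{1-p-\eps}$ when $\eps'$ is small and $K$ is large.
\end{proof}

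The same system handles the other models in \cite{CGWY,GJY}. Below, $\hat C$ denotes $C$ with the row $e_1^T$ appended, and $\hat e$ is the last unit vector. Thus $\hat Cy-\hat e=(Cy,\,y_1-1)$.

\begin{theorem}\label{variants}
Fix $0<p<1$, $q\ge1$, $\lambda>0$, $\zeta\ge0$ and $0<\eps<1-p$. Each of the problems
\[
\mbox{\rm Minimize}\ \ \|Ax-b\|_q^q+\lambda\sum_{i=1}^n(|x_i|+\zeta)^p,
\qquad\quad
\mbox{\rm Minimize}\ \ \|x\|_p^p\ \ \mbox{\rm subject to}\ Ax=b
\]
is NP-hard to approximate within $n^{1-p-\eps}$. For the second problem, this holds on feasible instances.
\end{theorem}

\begin{proof}
Use Theorem \ref{core} with a small $\eps'$, and put $t=K^{2+\lceil1/p\rceil}$. For a far formula, Lemma \ref{compress} shows that every $y$ satisfies
\[
\|y\|_p^p>K^{1-p-4\eps'}\qquad\mbox{or}\qquad t\|\hat Cy-\hat e\|_\infty\ge K^{1/p}.
\]

For the first problem, choose a polynomially bounded integer $\sigma\ge1$ with $\sigma^p\ge n\zeta^p$. Put $A=t\hat C$ and $b=t\sigma\hat e$, and substitute $x=\sigma y$. If the formula is satisfiable, the optimal value is at most $\lambda\sigma^p(K^{\eps'}+1)$. If it is far, the value is at least $\sigma^p\min\{K,\lambda K^{1-p-4\eps'}\}$.

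For the second problem, use the variables $x=(y,z)$ and the constraint $t\hat Cy+z=t\hat e$. The two bounds are then $K^{\eps'}$ and $K^{1-p-4\eps'}$. In both problems $n\le3K^{1+\eps'}$, and the theorem follows.
\end{proof}

\section{Bounds for approximation rates and asymptotic risk}

For $1<q<\infty$, put $\theta_q=\min\{1/2,\,1-1/q\}$. Suppose that the columns of $A$ have $L_q$ norm at most one, and that $b=Ax^*$ with $\|x^*\|_1\le1$. Maurey's sampling argument \cite{Pisier} gives a $K$-sparse $x$ with $\|Ax-b\|_q=O(K^{-\theta_q})$. It is efficient, because a representation of $b$ with $L_1$ norm at most one can be found by linear programming. The next theorem shows that far stronger assumptions on $x^*$ do not improve the computable exponent.

\begin{theorem}\label{maurey}
Fix $1<q<\infty$, $0<p<1$ and $\eps>0$. Given $K$, $b$, and a matrix $A$ whose columns have $L_q$ norm at most one, it is NP-hard to distinguish the following cases.
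\begin{description}
\item{(1)} $b=Ax^*$ for some $K^\eps$-sparse $x^*\ge0$ with $\|x^*\|_p\le1$.
\item{(2)} $\|Ax-b\|_q>K^{-\theta_q-\eps}$ for every $K$-sparse real vector $x$.
\end{description}
\end{theorem}

\begin{proof}
Use Theorem \ref{core} with a small $\eps'$. Put
\begin{equation}\label{scaled}
d=\lceil K^{\eps'}\rceil+1,\qquad\sigma=d^{-\lceil1/p\rceil},\qquad A=\hat C/d,\qquad b=\sigma\hat e/d .
\end{equation}
The columns of $A$ have $L_1$ norm at most one. For a satisfiable formula, $\sigma$ times the vector in Theorem \ref{core}(1) gives case (1).

For a far formula and a $K$-sparse vector $x=\sigma y$,
\[
\|\hat Cy-\hat e\|_1\ge K^{-\eps'}|y_1|+|y_1-1|\ge K^{-\eps'} .
\]
This residual has at most $dK+1$ nonzero entries. H\"older's inequality gives $\|Ax-b\|_q\ge K^{1/q-1-O(\eps')}$, where the constant depends on $p$. This settles $q\le2$.

For $q>2$, pad the number of rows to a power of two $J$. Let $S$ be the $\pm1$ Hadamard matrix of order $J$. For every $v$,
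\[
J^{1/q}\|v\|_2\le\|Sv\|_q\le J^{1/q}\|v\|_1 .
\]
Multiply $A$ and $b$ by $S/\lceil J^{1/q}\rceil$. The new columns have $L_q$ norm at most one, and the lower bound for $q=2$ carries over up to a factor of two.
\end{proof}

We finish with estimation. Consider the model
\begin{equation}\label{model}
b=Ax^*+\mbox{noise},\qquad \mbox{noise}\sim N(0,I_m),\qquad\|a_i\|^2\le m,\qquad\|x^*\|_p\le1,\qquad n\le m .
\end{equation}
The risk of an estimator $\hat x$ is $\E\|A(\hat x-x^*)\|^2/m$. An algorithm receives $A$ and polynomially many bits of $b$.

In the regime studied in \cite{RWY}, least squares over the $L_p$ ball attains the prediction rate $(\log n/m)^{1-p/2}$. The general guarantee for the Lasso is only $(\log n/m)^{1/2}$. Zhang, Wainwright and Jordan proved a computational gap for estimators that keep the true sparsity level \cite{ZWJ14}. They also proved a slow-rate lower bound for local minimizers of separably penalized least squares \cite{ZWJ17}. The following bound covers every polynomial-time method whose output lies in a polynomially enlarged $L_p$ ball.

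\begin{theorem}\label{stat}
Fix $0<p<1$, and consider estimators whose output always satisfies $\|\hat x\|_p^p\le m^{(1-p)/2}$. One such estimator runs in polynomial time and has risk $O(\sqrt{\log m/m})$, uniformly over (\ref{model}). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such estimator runs in randomized polynomial time and has uniform risk $O(m^{-1/2-\eps})$ for a fixed $\eps>0$.
\end{theorem}

\begin{proof}
Take $\lfloor\sqrt m\rfloor$ Frank--Wolfe steps on the unit $L_1$ ball. The output obeys the bound on $\|\hat x\|_p^p$. The estimate in the proof of Theorem \ref{alg} gives $\|A\hat x-b\|^2\le\|Ax^*-b\|^2+16\sqrt m$. Expanding the squares,
\[
\|A(\hat x-x^*)\|^2\le4\|A^T(b-Ax^*)\|_\infty+16\sqrt m .
\]
The right side has expectation $O(\sqrt{m\log m})$.

For the lower bound, take $d$ and $\sigma$ from (\ref{scaled}). Since $\sigma^{-p}=K^{O(\eps')}$, there is an integer $u=K^{1-O(\eps')}$ with $\sigma^{-p}u^{1-p}\le K^{1-p-4\eps'}$. Put $m=u^2$, which exceeds both dimensions of $\hat C$ when $\eps'$ is small. Let $A=u\hat C/d$ and $b_0=u\sigma\hat e/d$, both padded with zeros to $m$ rows. Run the estimator on $b_0$ plus Gaussian noise. The required bits can be sampled with negligible error in total variation.

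If the formula is far, Lemma \ref{compress} applied to $\hat x/\sigma$ shows that every permitted output has
\[
\|A\hat x-b_0\|^2/m\ge(\sigma/d)^2K^{-1-4\eps'}=m^{-1/2-O(\eps')}.
\]
For small $\eps'$ this exceeds $m^{-1/2-\eps/2}$. If the formula is satisfiable, then (\ref{model}) holds with $Ax^*=b_0$. By Markov's inequality, the same quantity is then below $m^{-1/2-\eps/2}$ with probability tending to one. The reduction knows $b_0$, so it can distinguish the two cases.
\end{proof}

\noindent{\bf Remark.} All our lower bounds concern worst-case designs, and the reductions have very large polynomial running times. Theorem \ref{stat} does not cover estimators with unrestricted output. We leave that case open.

\end{document}
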